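# Barren plateaus for arbitrary entanglers between random single-qubit layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hardware-efficient circuits in which an arbitrary $n$-qubit entangler alternates with layers of independent random single-qubit gates, such as Euler rotations with uniform angles. Suppose that the entangler has operator entanglement at least $h$ across every cut. We prove that at depth $L$ the variance of the cost and of its derivatives in these angles is at most $C\exp(-c\min\{(hL/\log n)^{1/5},n\})$, for every input state and every observable of norm at most one. Gradients are therefore superpolynomially small at depth $\omega(h^{-1}\log^6 n)$. The entangler need not be local, Clifford, or random. Conversely, if a fixed set of $O(\log n)$ qubits has operator entanglement at most $h$ with the rest, some cost keeps an inverse-polynomial variance up to depth $1/(4h)$. The main tool is a Cheeger inequality for the evolution of Pauli strings of weight at most $k$. It holds for every unitary, and its loss is polynomial in $k$ and independent of $n$. We apply it to analog evolutions, global Ising gates, ladders of two-qubit gates, and the multi-controlled $Z$ gate.

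## 1 Introduction

Variational quantum algorithms train a parameterized quantum circuit with a classical optimizer. A standard choice of circuit is the hardware-efficient ansatz [1], which alternates single-qubit rotations with whatever entangling operation the device provides. This *entangler* may be a ladder of two-qubit gates, a global gate on trapped ions, or evolution under the device Hamiltonian. Training from a random starting point fails if the gradient is too small to measure. This is the barren plateau (BP) phenomenon [2, 3].

Known bounds on the depth at which BPs appear use the internal structure of the circuit. Cerezo et al. [4] treat one-dimensional circuits of local 2-designs. Napp [5] treats any architecture of two-qubit 2-designs. For local observables, his general upper bound needs depth at least linear in the number of qubits, while in one dimension logarithmic depth suffices. The Lie-algebraic theory [6] describes circuits that are already deep. Letcher et al. [7] give classically estimable bounds for circuits of Clifford gates and Pauli rotations. Spectral gaps and design depths are known for circuits of independent few-qubit gates, which may be Haar random [8–10], non-Haar [11], or fixed up to random single-qubit gates [12, 13].

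Zhao and Gao [14] used the ZX-calculus to analyze a concrete hardware-efficient ansatz without a design assumption. Their transfer-matrix argument gives convergence for each fixed number of qubits, but no rate. They remarked that the analysis should extend to any entangler that connects all the qubits. This leaves two questions. What should "connects" mean for a general unitary, and at what depth does a connected entangler cause a BP?

We show that the relevant measure is operator entanglement [15]. Let $h$ be the least operator entanglement of the entangler over all cuts. If the single-qubit gates are independent and sufficiently random (Assumption 1), then at depth $L$

$$
\mathbf{Var}\Big[\frac{\partial\langle H\rangle}{\partial\theta}\Big]\le \mathbf{Var}[\langle H\rangle]\le C\|H\|_\infty^2\exp\Big(-c\min\Big\{\Big(\frac{hL}{\log n}\Big)^{1/5},\,n\Big\}\Big) \tag{1}
$$

for every input state, every observable $H$, and every independent uniform rotation angle $\theta$. To our knowledge, no earlier result gives superpolynomially small gradients at polylogarithmic depth for general entanglers. We also prove a converse, which shows that the factor $1/h$ in the depth is necessary when the weakest cut separates a fixed set of $O(\log n)$ qubits.

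The variance is governed by a Markov chain on Pauli strings [16, 17], and strings of high weight contribute little [18, 19]. The difficulty is to show that an arbitrary entangler cannot keep strings at low weight for long. Let $\Lambda_k$ be the gap of the chain truncated to weights at most $k$, and let $h_k$ be the least operator entanglement of a set of at most $k$ qubits. Our main theorem is that every unitary satisfies

$$
\frac{c\,h_{3k}}{k^4}\le \Lambda_k\le 3h_k . \tag{2}
$$

The number of qubits does not appear. This matters because any loss of a power of $n$ would give BPs only at polynomial depth. The exponents in (1) and (2) are probably not optimal, and sharper rates are known for particular architectures [5].

Section 2 fixes the model. Section 3 proves (2), (1) and the converse, with the proofs of the lemmas completed in the appendices. Section 4 treats four entanglers, and Section 5 discusses what remains open.

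## 2 Preliminary

Throughout, $n\ge2$. The letters $C,c$ denote positive universal constants that may change from line to line.

### 2.1 Pauli strings

We index the Hermitian Pauli strings $P_x$ by $x\in(\mathbb F_2^2)^n$, so that $P_xP_y$ is a phase times $P_{x+y}$. The weight $|x|$ is the size of the support $\operatorname{supp}x$. We set $[x,y]=1$ if $P_x,P_y$ anticommute, and $[x,y]=0$ otherwise. For $A\subseteq[n]$, let $V_A$ be the group of strings supported in $A$. A string *crosses* $A$ if its support meets both $A$ and $A^c$.

Operators carry the inner product $\langle X,Y\rangle=2^{-n}\operatorname{Tr}X^\dagger Y$, its norm $\|\cdot\|_2$, and the operator norm $\|\cdot\|_\infty$. Real functions of $x$ carry the usual $\ell^2$ norm. Such a function is *radial* if it depends only on $\operatorname{supp}x$.

We use two elementary facts. If $x$ is uniform among the strings with support $S$, and $j=|S\cap\operatorname{supp}r|$, then

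$$
\Pr([x,r]=1)=\tfrac12\big(1-(-\tfrac13)^j\big),\quad\text{which lies in }[\tfrac49,\tfrac23]\text{ when }j\ge1. \tag{3}
$$

Also, a string outside $V_A$ anticommutes with half of $V_{A^c}$. So, with $\mathcal M_A$ the algebra of operators on $A$ and distances taken in $\|\cdot\|_2$,

$$
\operatorname{dist}(Y,\mathcal M_A)^2=\tfrac12\operatorname*{avg}_{y\in V_{A^c}}\|[Y,P_y]\|_2^2 . \tag{4}
$$

### 2.2 Hardware-efficient ansatz

The circuit and its cost are

$$
U=R_LW_LR_{L-1}\cdots R_1W_1R_0,\qquad \langle H\rangle=\operatorname{Tr}(\rho\,U^\dagger HU).
$$

Each *local layer* $R_t$ applies one random single-qubit gate to every qubit. Each entangler $W_t$ is an arbitrary $n$-qubit unitary, fixed or random.

**Assumption 1.**

1. The entanglers and the single-qubit gates are mutually independent.
2. The law of each single-qubit gate $u$ is invariant, up to phase, under left and right multiplication by Pauli matrices. Moreover, $\mathbf E\langle\sigma',u^\dagger\sigma u\rangle^2\ge\frac14$ for all $\sigma,\sigma'\in\{X,Y,Z\}$.

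Repeating one fixed entangler satisfies the first condition. The second holds for Haar-random gates and for uniform single-qubit Clifford gates. It also holds for Euler rotations $R_Z(\alpha)R_X(\beta)R_Z(\gamma)$ with independent uniform angles, where the expectations equal $\frac12$, $\frac14$ or $\frac38$.

### 2.3 Barren plateau phenomenon

Call $\theta$ a *free angle* if it is uniform on $[-\pi,\pi]$, independent of all other randomness, and enters the circuit once through a Pauli rotation. Then $\langle H\rangle=a_0+a_1\cos\theta+a_2\sin\theta$. The derivative has mean zero, and

$$
\mathbf{Var}\Big[\frac{\partial\langle H\rangle}{\partial\theta}\Big]=\mathbf E\,\mathbf{Var}_\theta[\langle H\rangle]\le\mathbf{Var}[\langle H\rangle]. \tag{5}
$$

Conversely, suppose that $H\ne I$ is a Pauli string and that $R_L$ consists of Euler rotations. The cost averages to zero over the last gate on any qubit in the support of $H$. By the Efron–Stein inequality, one of the three angles of that gate has gradient variance at least $\mathbf{Var}[\langle H\rangle]/3$.

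It therefore suffices to study the cost. We say that the ansatz *has a BP* if $\mathbf{Var}[\langle H\rangle]\le n^{-\omega(1)}\|H\|_2^2$ uniformly in $\rho$ and $H$. Some authors, including those of [14], require exponential decay in $n$. Corollary 1 covers both conventions.

### 2.4 Operator entanglement

For a unitary $W$, let
$$p_W(x,y)=\langle P_y,W^\dagger P_xW\rangle^2 .$$
This matrix is doubly stochastic, and $p_W(0,0)=1$.

**Definition 1.** For $A,B\subseteq[n]$ of equal size, let

$$
e_W(A,B)=4^{-|A|}\sum_{x\in V_A}\sum_{y\notin V_B}p_W(x,y),\qquad e_W(A)=\min_{|B|=|A|}e_W(A,B).
$$

For a fixed or random entangler, let $h_k(W)=\min_{1\le|A|\le k}\mathbf E\,e_W(A)$.

The number $1-e_W(A,B)$ is the purity of the Choi state of $W$ on the outputs $A$ and the inputs $B$. Thus $e_W(A,B)$ is the linear operator entanglement of [15], and by (4) it is an averaged squared commutator, as in [20]. It equals $e_W(A^c,B^c)$. It vanishes exactly when $W$ is a product of a unitary from $B$ to $A$ and a unitary from $B^c$ to $A^c$. The minimum over $B$ discounts permutations of the qubits. For a system of two parties, its role under random local unitaries was studied in [21].

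## 3 Analyzing the BP phenomenon with operator entanglement

### 3.1 Representing the variance by a Markov chain

Let $\rho_t$ be the state just after $R_t$, and put
$$v_t(x)=\mathbf E\operatorname{Tr}(\rho_tP_x)^2,\qquad K_t(x,y)=\mathbf E\,p_{R_t}(x,y).$$
The *Pauli chain* $x_L,x_{L-1},\dots,x_0$ moves from $x_t$ to $x_{t-1}$ by one step of $K_t$ followed by one step of $\mathbf E\,p_{W_t}$.

**Lemma 1.** *Under Assumption 1,*
$$
\mathbf{Var}[\langle H\rangle]=\sum_{x\ne0}\langle P_x,H\rangle^2v_L(x),\qquad v_t(x)=\mathbf E[v_{t-1}(x_{t-1})\mid x_t=x],\qquad v_t(x)\le(3/4)^{|x|}.
$$

*Proof.* For single-qubit 2-designs these facts are known, with $2/3$ in place of $3/4$ [18, 19]. Appendix A adapts the argument. ∎

Write $(T_Wf)(y)=\sum_xf(x)p_W(x,y)$. Let $\Omega$ be the orthogonal projection onto radial functions, and let $\Pi_k$ restrict a function to $1\le|x|\le k$. The *truncated gap* is

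$$
\Lambda_k(W)=1-\big\|\Pi_k\,\Omega\,\mathbf E[T_W]\,\Omega\,\Pi_k\big\|^2 .
$$

**Lemma 2.** *Under Assumption 1, for every starting point $x_L\neq0$,*
$$
\Pr\big(|x_t|\le k\text{ for all }t\big)\le2(3n)^{k/2}\exp\Big(-\frac18\sum_{t=1}^L\Lambda_k(W_t)\Big).
$$

*Proof.* Each local layer damps the non-radial part of a function, and the radial part is controlled by $\Lambda_k$. See Appendix B. ∎

### 3.2 The gap of the truncated chain

**Theorem 1.** *For all $n$ and $k\ge1$, and every fixed or random $n$-qubit unitary $W$,*
$$\Lambda_k(W)\ge c\,k^{-4}\,h_{3k}(W).$$
*If $W$ is fixed, then also $\Lambda_k(W)\le3h_k(W)$.*

Call $f$ *admissible* if it is radial, nonnegative, and supported on $1\le|x|\le k$. For fixed $W$, put
$$\Delta_W(f)=\|f\|^2-\|\Pi_k\Omega T_Wf\|^2 .$$

We compare $\Delta_W$ with the energy of a classical process. In this process $x$ jumps to $x+r$ at rate $w(r)$ whenever $[x,r]=1$, and each qubit $i$ in the support of $x$ kills it at rate $\kappa_i$. For nonnegative $w$ and $\kappa$, define

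$$
\mathcal E_{w,\kappa}(f)=\frac12\sum_{[x,r]=1}w(r)\big(f(x)-f(x+r)\big)^2+\sum_xf(x)^2\sum_{i\in\operatorname{supp}x}\kappa_i,
$$
$$
\operatorname{cut}_{w,\kappa}(A)=\sum_{r\text{ crosses }A}w(r)+\sum_{i\in A}\kappa_i .
$$

The jump rates do not depend on $x$, apart from the anticommutation condition. The matrix $p_W$ has no such property, but the squared matrix elements of a commutator map do. We therefore take the rates from the generator of a local rotation. Its norm grows with $n$, so we first remove its high frequencies.

Fix $W$ and $k$, and let $X_x=W^\dagger P_xW$. These operators form an orthonormal basis with the multiplication table of the Pauli strings. Choose independent uniform unit vectors $\nu_1,\dots,\nu_n\in\mathbb R^3$, and set

$$
G=\tfrac12\sum_j\nu_j\cdot\vec\sigma_j,\qquad \delta(Y)=[G,Y],\qquad \alpha_\theta=e^{i\theta\delta}.
$$

The map $\delta$ is self-adjoint. It preserves the span of the Pauli strings with a given support $S$, and its eigenvalues there are integers of modulus at most $|S|$. An operator has *bandwidth $m$* if it is a sum of eigenvectors of $\delta$ with eigenvalues in $[-m,m]$.

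Let $\chi_m(s)$ equal $1$ for $|s|\le m$, equal $2-|s|/m$ for $m\le|s|\le2m$, and vanish otherwise. Define

$$
\mathcal D=\delta\,\chi_{4k}(\delta),\qquad a(x,r)=|\langle X_{x+r},\mathcal DX_x\rangle| .
$$

Let $\eta_x$ be the squared distance from $X_x$ to the operators of bandwidth $4k$. Let $\mathcal Z_i$ be the set of three strings with support $\{i\}$, and let $\eta(i)=\max_{z\in\mathcal Z_i}\eta_z$. For $r\neq0$ and $i\in\operatorname{supp}r$, put

$$
b_i(r)=\max\{a(z,r):z\in\mathcal Z_i,\ [z,r]=1\},\qquad b(r)=\min_{i\in\operatorname{supp}r}b_i(r).
$$

Thus $b_i(r)$ is the amplitude of the jump $r$ as seen from qubit $i$. We keep the part on which all the qubits agree as a jump rate, and count the rest as killing:

$$
w(r)=k\,b(r)^2,\qquad \kappa_i=k^3\eta(i)+\sum_{r:\,r_i\ne0}\big(b_i(r)-b(r)\big)^2 . \tag{6}
$$

**Lemma 3.** *For every choice of the axes $\nu$ and every admissible $f$, the rates (6) satisfy $\mathcal E_{w,\kappa}(f)\le Ck^4\Delta_W(f)$.*

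*Proof.* The map $\mathcal D$ nearly obeys the Leibniz rule on operators that are nearly of low weight. Applied to the relations $X_xX_z=\pm X_zX_x$, this makes $a(x,r)$ nearly independent of $x$. Appendix C gives the estimates. ∎

**Lemma 4.** *For $1\le|A|\le3k$, the rates (6) satisfy $e_W(A)\le C\,\mathbf E_\nu\operatorname{cut}_{w,\kappa}(A)$.*

*Proof.* A small cut makes the algebra $W^\dagger\mathcal M_AW$ nearly invariant under local rotations, and such an algebra is close to some $\mathcal M_B$. Both steps are proved in Appendix D. ∎

**Lemma 5.** *For all nonnegative $w,\kappa$ and every admissible $f$,*
$$\mathcal E_{w,\kappa}(f)\ge\tfrac1{27}\|f\|^2\min_{1\le|A|\le3k}\operatorname{cut}_{w,\kappa}(A).$$

*Proof.* We test the lowest eigenfunction against the indicator of a suitable $V_A$. These test functions correspond to the identity and swap configurations used for Haar-random gates in [5, 22]. See Appendix E. ∎

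*Proof of Theorem 1.* The matrix in the definition of $\Lambda_k$ has nonnegative entries, so its norm is attained at an admissible unit vector $f$. By convexity, $\Lambda_k(W)\ge\mathbf E\,\Delta_W(f)$.

Let $\bar w,\bar\kappa$ be the averages of the rates (6) over $W$ and $\nu$. Both $\mathcal E$ and $\operatorname{cut}$ are linear in the rates. Lemmas 3, 5 and 4 therefore give, in turn,

$$
k^4\Lambda_k(W)\ge c\,\mathcal E_{\bar w,\bar\kappa}(f)\ge c\min_{1\le|A|\le3k}\operatorname{cut}_{\bar w,\bar\kappa}(A)\ge c\,h_{3k}(W).
$$

For the upper bound, let $(A,B)$ attain $h_k(W)$. The matrix element of $T_W$ between the normalized indicators of $V_A\setminus\{0\}$ and $V_B\setminus\{0\}$ is
$$1-\frac{4^{|A|}}{4^{|A|}-1}\,h_k(W)\ge1-\tfrac43h_k(W).$$
Hence $\Lambda_k(W)\le\frac83h_k(W)$. ∎

Theorem 1 can also be read as an inverse theorem. Let $\mathcal F,\mathcal G$ be nonempty sets of strings of weights between $1$ and $k$, with radial indicators. If
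$$\sum_{x\in\mathcal F,\,y\in\mathcal G}p_W(x,y)\ge(1-\varepsilon)\sqrt{|\mathcal F||\mathcal G|},$$
then some nonempty set of at most $3k$ qubits has $e_W(A)\le Ck^4\varepsilon$. This is in the spirit of the Friedgut–Kalai–Naor theorem [23] and its quantum version [24], which concern a single function or operator close to degree one.

### 3.3 The variance of gradients

**Theorem 2.** *Under Assumption 1, for every input state, every observable $H$ and every $k\ge1$,*

$$
\mathbf{Var}[\langle H\rangle]\le\|H\|_2^2\Big[(3/4)^k+2(3n)^{k/2}\exp\Big(-\frac c{k^4}\sum_{t=1}^Lh_{3k}(W_t)\Big)\Big].
$$

*The same bound holds for the variance of the derivative in any free angle.*

*Proof.* Stop the Pauli chain when its weight first exceeds $k$, or else at $t=0$. By Lemma 1, $v_L(x)$ is the expectation of $v_t(x_t)$ at this stopping time. That value is at most $(3/4)^k$ if the weight has exceeded $k$, and at most $1$ otherwise. Now apply Lemma 2, the variance formula of Lemma 1, and (5). ∎

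In particular,

$$
\sum_th_{3k}(W_t)\ge Ck^5\log n\quad\Longrightarrow\quad\mathbf{Var}[\langle H\rangle]\le2(3/4)^k\|H\|_2^2 . \tag{7}
$$

**Corollary 1.** *Suppose that Assumption 1 holds and that $h_{n-1}(W_t)\ge h>0$ for all $t$. Then (1) holds, even with $\|H\|_2$ in place of $\|H\|_\infty$. The ansatz has a BP when $L=\omega(h^{-1}\log^6n)$, and the variance is $e^{-\Omega(n)}\|H\|_2^2$ when $L\ge Ch^{-1}n^5\log n$.*

*Proof.* In (7), take the largest integer $k\le(n-1)/3$ with $Ck^5\log n\le hL$. If this integer is zero, use $\mathbf{Var}[\langle H\rangle]\le\|H\|_2^2$. ∎

Theorem 2 also applies when individual entanglers are disconnected. A block of consecutive entanglers, together with the local layers between them, is itself a random entangler, and Assumption 1 survives this grouping.

This gives a necessary condition for trainability. Suppose that $\mathbf{Var}[\langle H\rangle]\ge n^{-O(1)}\|H\|_2^2$. Then there is $k=O(\log n)$ such that, for every division of the circuit into blocks, the values $h_{3k}$ of the blocks sum to $O(\log^6n)$. So in all but polylogarithmically many blocks, some set of $O(\log n)$ qubits is nearly decoupled from the rest.

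### 3.4 The depth at which BPs appear

Write $\widehat W_L=W_LR_{L-1}\cdots R_1W_1$ for the circuit without its outer local layers.

**Theorem 3.** *Suppose that Assumption 1 holds and that the input is $|0\cdots0\rangle$. If $A\ne\emptyset$ and $\mathbf E\,e_{\widehat W_L}(A)\le\frac14$, then some Pauli string $H\ne I$ supported in $A$ has*
$$\mathbf{Var}[\langle H\rangle]\ge\tfrac23\,4^{-|A|}.$$
*The hypothesis holds if there are sets $A=A_L,A_{L-1},\dots,A_0$ of equal size with $\sum_t\mathbf E\,e_{W_t}(A_t,A_{t-1})\le\frac14$.*

*Proof.* Treat $\widehat W_L$ as one entangler, and start the Pauli chain uniformly on $V_A\setminus\{0\}$. The step $K_L$ preserves this distribution. The final string then has weight greater than $|A|$ with probability at most $\frac43\mathbf E\,e_{\widehat W_L}(A)\le\frac13$. Moreover $v_0(y)\ge4^{-|y|}$, because $K_0$ turns each nonidentity letter into $Z$ with probability at least $\frac14$. By Lemma 1, the average of $v_L$ over $V_A\setminus\{0\}$ is at least $\frac234^{-|A|}$.

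For the second claim, start the chain uniformly on $V_{A_L}$. All its kernels are doubly stochastic, so no string ever has probability above $4^{-|A|}$. The chance that $x_t\in V_{A_t}$ but $x_{t-1}\notin V_{A_{t-1}}$ is therefore at most $\mathbf E\,e_{W_t}(A_t,A_{t-1})$. By (A.1), $\mathbf E\,p_{\widehat W_L}$ is the product of the kernels of the layers of $\widehat W_L$. Hence $\mathbf E\,e_{\widehat W_L}(A_L,A_0)=\Pr(x_0\notin V_{A_0})\le\frac14$. ∎

For a repeated fixed entangler, a set $A$ with $|A|=O(\log n)$ thus prevents a BP up to depth $1/(4e_W(A,A))$. Composing $W$ with a permutation of the qubits leaves $h_k(W)$ unchanged and can arrange that the optimal pair has $B=A$. So for $k=O(\log n)$, every entangler has a rewiring that avoids a BP up to depth $1/(4h_k(W))$.

There is also a two-sided statement that needs no rewiring. Suppose that the entanglers are identically distributed, and that so are the local layers. Define the *decoupling depth* $L_k$ as the least $L\ge1$ with $h_k(\widehat W_L)>\frac14$, or $\infty$ if there is none.

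**Corollary 2.** *For such an ansatz under Assumption 1:*

1. *If $1\le L<L_k$, some Pauli observable has variance at least $\frac234^{-k}$ on the input $|0\cdots0\rangle$.*
2. *If $L\ge Ck^5L_{3k}\log n$, every input and observable satisfy $\mathbf{Var}[\langle H\rangle]\le2(3/4)^k\|H\|_2^2$.*

*Hence the ansatz has a BP at some polylogarithmic depth if and only if $L_k$ is polylogarithmic for some $k=\omega(\log n)$.*

*Proof.* The first item is Theorem 3. The second is (7) applied to blocks of length $L_{3k}$.

Suppose that $L_k$ is polylogarithmic with $k=\omega(\log n)$. Since $L_k$ is nondecreasing in $k$, the second item applies with $\lfloor\min\{k/3,\log^2n\}\rfloor$ in place of $k$ and gives a BP. Conversely, given a BP at depth $L$, choose $k=\omega(\log n)$ so that all Pauli variances are below $\frac234^{-k}$. The first item gives $L_k\le L$. ∎

## 4 Analyzing the BP phenomenon for four entanglers

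In this section one fixed entangler $W$ is repeated, Assumption 1 holds, and $h=h_{n-1}(W)$. Corollary 1 gives a BP at depth $\omega(h^{-1}\log^6n)$. Theorem 3 gives a single-qubit observable with variance at least $\frac16$ up to depth $1/(4e_i)$, where

$$
e_i:=e_W(\{i\},\{i\})\le\tfrac14\sum_{z\in\mathcal Z_i}\|W^\dagger P_zW-P_z\|_2^2 . \tag{8}
$$

To bound $h$ from below, it is enough to follow single-qubit operators.

**Lemma 6.** *For every set $A$ and every string $z$ of weight one,*
$$e_W(A)\ge\tfrac12\sum_{r\text{ crosses }A}\langle P_r,WP_zW^\dagger\rangle^2 .$$

*Proof.* Let $B$ attain $e_W(A)$. After passing to complements if necessary, we may assume that $z$ is supported outside $B$. Then $P_z$ commutes with $\mathcal M_B$, and (4) gives
$$
\operatorname{dist}(WP_zW^\dagger,\mathcal M_{A^c})^2=\tfrac12\operatorname*{avg}_{x\in V_A}\|[P_z,W^\dagger P_xW]\|_2^2\le2\operatorname*{avg}_{x\in V_A}\operatorname{dist}(W^\dagger P_xW,\mathcal M_B)^2=2e_W(A).
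$$
Every crossing string is orthogonal to $\mathcal M_{A^c}$. ∎

### 4.1 Analog evolution

Let $W=e^{-i\tau H_0}$ with $H_0=\sum_rJ_rP_r$. Assume that $\sum_{r:\,r_i\ne0}|J_r||r|\le g$ for every qubit $i$. Assume also that every nonempty proper subset of the qubits is crossed by some $r$ with $|J_r|\ge J$. No geometry or finite range is required.

**Theorem 4.** *If $0<\tau\le J/(2g^2)$, then $\frac12J^2\tau^2\le h\le e_i\le3g^2\tau^2$.*

*Proof.* For $z$ of weight one, $\|[H_0,P_z]\|_\infty\le2g$ and $\|[H_0,[H_0,P_z]]\|_\infty\le4g^2$. The first estimate and (8) give the upper bound.

Given $A$, choose a crossing $r$ with $|J_r|\ge J$, and a string $z$ of weight one with $[z,r]=1$. The string $r+z$ has the same support as $r$. By Taylor's theorem, its coefficient in $WP_zW^\dagger$ has modulus at least $2J\tau-2g^2\tau^2\ge J\tau$. Apply Lemma 6. ∎

For constant $g$ and $J$, the BP thus appears at depth $\tau^{-2}$, up to a polylogarithmic factor.

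### 4.2 Global Ising gate

Let $W=\exp(i\varphi\sum_{i<j}Z_iZ_j)$ with $0<\varphi\le\pi/4$. Up to a local change of basis, this is the Mølmer–Sørensen gate.

**Theorem 5.** $\frac12(1-\cos^n2\varphi)\le h\le e_i=\frac12(1-\cos^{2n-2}2\varphi)$.

*Proof.* Conjugate $X$ or $Y$ on qubit $i$ by $W$ or $W^\dagger$. Under the distribution given by the squared Pauli coefficients, qubit $i$ is always in the support, and each other qubit is in it independently with probability $\sin^22\varphi$. The operator $Z$ on qubit $i$ is unchanged. This gives $e_i$. For the lower bound we may assume $|A|\le n/2$, and we apply Lemma 6 at a qubit of $A$. ∎

Both bounds are $\Theta(\min\{1,n\varphi^2\})$. The BP appears at depth $\max\{1,1/(n\varphi^2)\}$, up to a polylogarithmic factor.

### 4.3 Ladder of two-qubit gates

Let $W=g_{n-1}\cdots g_1$, where $g_j$ is any gate on qubits $j,j+1$. Let $s(g)$ be the maximum, over $\sigma\in\{X,Y,Z\}$, of the squared norm of the weight-two part of $g(I\otimes\sigma)g^\dagger$. For example, $s(\mathrm{CNOT})=1$ and $s(e^{i\varphi Z\otimes Z})=\sin^22\varphi$.

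**Theorem 6.** $h\ge\frac12\min_js(g_j)$.

*Proof.* Given a nonempty proper set $A$, let $j$ be the largest index such that $j$ and $j+1$ lie on different sides of the cut. Take $z\in\mathcal Z_{j+1}$. The gates before $g_j$ commute with $P_z$, and the gates after it act on one side of the cut. So the crossing part of $WP_zW^\dagger$ has the same norm as the weight-two part of $g_jP_zg_j^\dagger$. Apply Lemma 6. ∎

If the $s(g_j)$ are bounded below by a positive constant, the ansatz has a BP at depth $\omega(\log^6n)$.

### 4.4 Multi-controlled Z gate

Let $W=I-2|1\cdots1\rangle\langle1\cdots1|$. This gate is entangling across every cut. However, $\|W-I\|_2^2=4\cdot2^{-n}$, so (8) gives $e_i\le12\cdot2^{-n}$. A single-qubit observable therefore keeps variance at least $\frac16$ up to depth $2^n/48$. Connecting all the qubits is not enough to cause a BP at polynomial depth, and a quantitative condition such as Definition 1 is needed.

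## 5 Discussion

For circuits satisfying Assumption 1, we have shown that a BP can be avoided at large depth only if small sets of qubits stay nearly decoupled through most blocks of the circuit. The statement does not depend on the geometry or the gate set of the entangler. It gives a quantitative form of the remark of Zhao and Gao [14] for every unitary.

Theorem 1 has consequences beyond gradients. Suppose that Assumption 1 holds and $h_{3k}(W_t)\ge h$ for all $t$. By Lemma 2, every nonzero Pauli chain exceeds weight $k$ within $Ch^{-1}k^5\log n$ layers, except with probability $(3/4)^k$. This is a lower bound on operator growth. At that depth, by (7), the reduced state $\rho_S$ on any fixed set $S$ satisfies
$$\mathbf E\big\|\rho_S-2^{-|S|}I\big\|_{\rm tr}^2\le\sum_{0\ne x\in V_S}v_L(x)\le2\cdot4^{|S|}(3/4)^k,$$
where $\|\cdot\|_{\rm tr}$ is the trace norm.

Several questions remain. We do not know whether the factor $k^4$ in Theorem 1 can be removed, or whether the stretched exponential in (1) can be replaced by $e^{-chL}+e^{-cn}$ for every entangler. Our proof also needs independent local layers that mix all three Pauli directions. It does not cover shared parameters, single-axis rotations, or small-angle initialization.

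## A Proof of Lemma 1

Replace $R_t$ by $P_zR_tP_{z'}$ and average over $z,z'$. This does not change the law of $R_t$, and it removes all cross terms in a Pauli expansion. So for fixed Hermitian $O,O'$,

$$
\mathbf E\langle O',R_t^\dagger OR_t\rangle^2=\sum_{x,y}\langle P_x,O\rangle^2K_t(x,y)\langle P_y,O'\rangle^2 . \tag{A.1}
$$

Let $\rho'_t$ be the state just before $R_t$. It is independent of $R_t$, so (A.1) gives
$$
v_t(x)=\sum_yK_t(x,y)\,\mathbf E\operatorname{Tr}(\rho'_tP_y)^2,\qquad \mathbf E\operatorname{Tr}(\rho_tO)^2=\sum_x\langle P_x,O\rangle^2v_t(x).
$$
Pauli invariance also gives $\mathbf E\operatorname{Tr}(\rho_LP_x)=0$ for $x\ne0$, and the variance formula follows. The recursion follows by using the second identity at time $t-1$ with $O=W_t^\dagger P_yW_t$.

The kernel $K_t$ preserves supports and is a product over the qubits. On the three nonzero letters of one qubit it is doubly stochastic with entries at least $\frac14$. It therefore has the form

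$$
\tfrac34\mathsf J+\tfrac14\mathsf K', \tag{A.2}
$$

where every entry of $\mathsf J$ is $\frac13$ and $\mathsf K'$ is doubly stochastic.

To sample from $K_t(x,\cdot)$, put each qubit of $\operatorname{supp}x$ in a set $S$ independently with probability $\frac34$. Draw uniform nonzero letters on $S$, and use $\mathsf K'$ elsewhere. Condition on $S$ and on the string $z$ drawn outside $S$. The Hermitian operator $Y=\operatorname{Tr}_{S^c}(\rho_t'P_z)$ has trace norm at most one, so
$$\sum_{y\in V_S}\operatorname{Tr}(\rho'_tP_yP_z)^2=2^{|S|}\operatorname{Tr}Y^2\le2^{|S|}.$$
Hence $v_t(x)\le\mathbf E(2/3)^{|S|}=(3/4)^{|x|}$. ∎

## B Proof of Lemma 2

Let $K_t$ act on functions in the same way as $T_W$, and put $B_t=\Pi_k\mathbf E[T_{W_t}]\Pi_k$. The probability in question is the sum of the entries of $B_1K_1\cdots B_LK_L\mathbf 1_{\{x_L\}}$. There are at most $(3n)^k$ strings with $1\le|x|\le k$, so this sum is at most $(3n)^{k/2}\|B_1K_1\cdots B_LK_L\|$.

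The matrix (A.2) equals $\mathsf J+\frac14(\mathsf K'-\mathsf J)$. Taking tensor products gives $K_t\Omega=\Omega K_t=\Omega$ and $\|K_t-\Omega\|\le\frac14$. With $\Theta=\Omega+\frac12(I-\Omega)$, we can therefore write $K_t=\Theta\widetilde K_t\Theta$, where $\|\widetilde K_t\|\le1$. Since $\|\Theta^{-1}\|=2$,
$$\|B_1K_1\cdots B_LK_L\|\le2\prod_t\|\Theta B_t\Theta\|.$$

Fix $t$, and let $\lambda=\|\Omega B_t\Omega\|\le1-\frac12\Lambda_k(W_t)$. Since $\|B_t\|\le1$, the quadratic form
$$q(u,v)=\|u\|^2+\|v\|^2-2\langle u,B_tv\rangle$$
lies between $0$ and $2(\|u\|^2+\|v\|^2)$. For unit vectors $u,v$, put $\beta=\|(I-\Omega)u\|^2+\|(I-\Omega)v\|^2\le2$. Using $\Omega=\Theta-\frac12(I-\Omega)$, we get
$$(1-\lambda)(2-\beta)\le q(\Omega u,\Omega v)\le2q(\Theta u,\Theta v)+\beta .$$
Therefore
$$
2-2\langle\Theta u,B_t\Theta v\rangle=q(\Theta u,\Theta v)+\tfrac34\beta\ge\tfrac12(1-\lambda)(2-\beta)+\tfrac14\beta\ge\tfrac12(1-\lambda).
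$$
So $\|\Theta B_t\Theta\|\le1-\frac18\Lambda_k(W_t)$, which proves the lemma. ∎

## C Proof of Lemma 3

### C.1 The frequency filter

We use three standard facts [25].

- Bandwidths add under multiplication, because $\delta$ obeys the Leibniz rule.
- We have $\|\chi_m(\delta)Y\|_\infty\le3\|Y\|_\infty$. Indeed, $\chi_m(s)=2(1-\frac{|s|}{2m})_+-(1-\frac{|s|}m)_+$, and each triangular multiplier is an average of the maps $\alpha_\theta$ against a Fejér kernel.
- If $Y$ has bandwidth $m$, then $\|\delta Y\|_2\le m\|Y\|_2$ and $\|\delta Y\|_\infty\le m\|Y\|_\infty$. The second bound is Bernstein's inequality $\sup|p'|\le m\sup|p|$ for trigonometric polynomials of degree at most $m$, applied to matrix elements of $\alpha_\theta Y$.

Write $\widetilde X_x=\chi_{4k}(\delta)X_x$. This operator has bandwidth $8k$, and

$$
\mathcal DX_x=\delta\widetilde X_x,\qquad\|\widetilde X_x\|_\infty\le3,\qquad\|\mathcal DX_x\|_\infty\le24k,\qquad\|X_x-\widetilde X_x\|_2^2\le\eta_x . \tag{C.1}
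$$

The map $\mathcal D$ is self-adjoint with norm at most $8k$. In particular, $a(x,r)=a(x+r,r)$.

### C.2 Consistency of the amplitudes

We claim that for all strings $x,z$,

$$
\sum_r\big(a(x,r)[z,r]-a(z,r)[x,r]\big)^2\le Ck^2(\eta_x+\eta_z), \tag{C.2}
$$
$$
\sum_{r:\,[x,r]=0}a(x,r)^2\le Ck^2\eta_x . \tag{C.3}
$$

Let $s=(-1)^{[x,z]}$, so that $X_xX_z=sX_zX_x$, and let $\eta=\eta_x+\eta_z$. The operator $N=\widetilde X_x\widetilde X_z-s\widetilde X_z\widetilde X_x$ has bandwidth $16k$, and (C.1) gives $\|N\|_2\le C\sqrt\eta$. Hence $\|\delta N\|_2\le Ck\sqrt\eta$.

Expand $\delta N$ by the Leibniz rule and remove the tildes from the undifferentiated factors. By (C.1), each removal costs at most $24k\sqrt\eta$. We obtain
$$
\big\|(\mathcal DX_x)X_z-sX_z(\mathcal DX_x)+X_x(\mathcal DX_z)-s(\mathcal DX_z)X_x\big\|_2\le Ck\sqrt\eta .
$$
Write $\mathcal DX_x=\sum_r\xi_rX_rX_x$ and $\mathcal DX_z=\sum_r\zeta_rX_rX_z$, so that $|\xi_r|=a(x,r)$ and $|\zeta_r|=a(z,r)$. The operator inside the norm equals
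$$2\sum_r\big(\xi_r[z,r]-\zeta_r[x,r]\big)X_rX_xX_z .$$
The operators $X_rX_xX_z$ are orthonormal, so (C.2) follows.

For (C.3), run the same argument with $N=\widetilde X_x^2-I$. It bounds the norm of
$$(\mathcal DX_x)X_x+X_x(\mathcal DX_x)=2\sum_{r:\,[x,r]=0}\xi_rX_r$$
by $Ck\sqrt{\eta_x}$.

Summing (C.2) over $z\in\mathcal Z_i$ gives

$$
\sum_{r:\ r_i\ne0,\ [x,r]=1}\big(a(x,r)-b_i(r)\big)^2\le Ck^2\big(\eta_x+\eta(i)\big). \tag{C.4}
$$

### C.3 Quantities controlled by $\Delta_W(f)$

Fix an admissible $f$, and write $\Delta=\Delta_W(f)$.

Let $F$ be the linear map on operators with $FX_x=f(x)X_x$. Equip linear maps on operators with the Hilbert–Schmidt norm. Let $\mathcal Q$ be the orthogonal projection onto the maps that are diagonal in the Pauli basis with radial diagonal. The diagonal of $\mathcal QF$ is $\Omega T_Wf$, so
$$\|F-\mathcal QF\|_{\rm HS}^2=\|f\|^2-\|\Omega T_Wf\|^2\le\Delta .$$
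Since $\delta$ preserves supports, $\mathcal D$ commutes with $\mathcal QF$. Therefore

$$
\sum_{x,r}a(x,r)^2\big(f(x)-f(x+r)\big)^2=\|[\mathcal D,F]\|^2_{\rm HS}=\|[\mathcal D,F-\mathcal QF]\|^2_{\rm HS}\le Ck^2\Delta . \tag{C.5}
$$

Next let $\varepsilon_x=\sum_{|y|>k}p_W(x,y)$. By Jensen's inequality,
$$\|\Pi_k\Omega T_Wf\|^2\le\|\Pi_kT_Wf\|^2\le\sum_{|y|\le k}\sum_xp_W(x,y)f(x)^2 .$$
Thus $\sum_xf(x)^2\varepsilon_x\le\Delta$. Pauli strings of weight at most $k$ have bandwidth $k$, so $\eta_x\le\varepsilon_x$ and $\|X_x-\chi_k(\delta)X_x\|_2^2\le\varepsilon_x$.

Let $i\in S$ and $z\in\mathcal Z_i$. Take $x$ with support $S$ and $x_i\ne z_i$. Then $x'=x+z$ also has support $S$, and $X_z$ is a phase times $X_xX_{x'}$. The product of $\chi_k(\delta)X_x$ and $\chi_k(\delta)X_{x'}$ has bandwidth $4k$ and lies within $\sqrt{\varepsilon_x}+3\sqrt{\varepsilon_{x'}}$ of $X_xX_{x'}$. Hence $\eta_z\le10(\varepsilon_x+\varepsilon_{x'})$.

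Both $x$ and $x'$ range over two thirds of the strings with support $S$. Averaging shows that $\eta(i)$ is at most $30$ times the mean of $\varepsilon_x$ over all strings with support $S$. Since $f$ is radial and supported on weights at most $k$,

$$
\sum_xf(x)^2\sum_{i\in\operatorname{supp}x}\big(\eta_x+\eta(i)\big)\le Ck\Delta . \tag{C.6}
$$

For $[x,r]=1$ the supports of $x$ and $r$ meet, and we define
$$\operatorname{err}(x,r)=\max_{i\in\operatorname{supp}x\,\cap\,\operatorname{supp}r}|a(x,r)-b_i(r)|.$$
By (C.4) and (C.6),

$$
\sum_{[x,r]=1}f(x)^2\operatorname{err}(x,r)^2\le Ck^3\Delta . \tag{C.7}
$$

### C.4 The energy estimate

Let $[x,r]=1$ and $y=x+r$. Then $[y,r]=1$, and we write $a=a(x,r)=a(y,r)$.

*Jumps.* By the definition of $b(r)$, we have $b(r)\le a+\min\{\operatorname{err}(x,r),\operatorname{err}(y,r)\}$. Since $f\ge0$, it follows that
$$
b(r)^2(f(x)-f(y))^2\le2a^2(f(x)-f(y))^2+2f(x)^2\operatorname{err}(x,r)^2+2f(y)^2\operatorname{err}(y,r)^2 .
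$$
Sum over $(x,r)$ using (C.5) and (C.7), and multiply by $k$. This bounds the jump part of $\mathcal E_{w,\kappa}(f)$ by $Ck^4\Delta$.

*Killing.* Let $i\in\operatorname{supp}x\cap\operatorname{supp}r$, and choose $j\in\operatorname{supp}r$ with $b_j(r)=b(r)$. Since $r=x+y$, the qubit $j$ lies in the support of $x$ or of $y$.

If $j\in\operatorname{supp}x$, then $b_i(r)-b(r)\le2\operatorname{err}(x,r)$. If $j\in\operatorname{supp}y$, then
$$b_i(r)-b(r)\le\operatorname{err}(x,r)+\min\{a,\operatorname{err}(y,r)\}.$$
Using $f(x)\le|f(x)-f(y)|+f(y)$, in both cases we get
$$
0\le f(x)\big(b_i(r)-b(r)\big)\le2f(x)\operatorname{err}(x,r)+a\,|f(x)-f(y)|+f(y)\operatorname{err}(y,r).
$$
When $f(x)\ne0$ there are at most $k$ choices of $i$. Squaring and summing, (C.5) and (C.7) give
$$
\sum_xf(x)^2\sum_{i\in\operatorname{supp}x}\ \sum_{r:\ r_i\ne0,\ [x,r]=1}\big(b_i(r)-b(r)\big)^2\le Ck^4\Delta .
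$$
Because $f$ is radial, (3) shows that dropping the condition $[x,r]=1$ increases this sum by a factor of at most $\frac94$. Finally, the terms $k^3\eta(i)$ in (6) contribute at most $Ck^4\Delta$, by (C.6). ∎

## D Proof of Lemma 4

Let $\mathcal A=W^\dagger\mathcal M_AW$, whose commutant is $\mathcal A'=W^\dagger\mathcal M_{A^c}W$. Let $\Gamma,\Gamma'$ be the orthogonal projections onto these two algebras. Each is an average of unitary conjugations, so it does not increase the operator norm. With $\mathcal Q$ as in Appendix C.3, put

$$\gamma=4^{-|A|}\|\Gamma-\mathcal Q\Gamma\|_{\rm HS}^2 .$$

We prove that $\gamma\le C\,\mathbf E_\nu\operatorname{cut}_{w,\kappa}(A)$, and then that $e_W(A)\le300\gamma$.

### D.1 A small cut gives a nearly invariant algebra

Fix the axes, and let $\mathcal Z=\bigcup_{i\in A}\mathcal Z_i$, so that $|\mathcal Z|\le9k$. For $z\in\mathcal Z_i$ with $i\in A$, put
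$$\ell_z^2=\|(I-\Gamma)\mathcal DX_z\|_2^2=\sum_{r\notin V_A}a(z,r)^2 .$$
By (C.3), the terms with $[z,r]=0$ sum to at most $Ck^2\eta(i)$. In every other term $r$ crosses $A$, and
$$a(z,r)^2\le b_i(r)^2\le2(b_i(r)-b(r))^2+2b(r)^2 .$$
Summing over $z$ and using (6) gives

$$
\sum_{z\in\mathcal Z}\big(\ell_z^2+k^3\eta_z\big)\le C\operatorname{cut}_{w,\kappa}(A). \tag{D.1}
$$

Define $u(\theta)\ge0$ by
$$
u(\theta)^2=\operatorname*{avg}_{x\in V_A}\|(I-\Gamma)\alpha_\theta X_x\|_2^2=\tfrac12\,4^{-|A|}\,\|\alpha_\theta\Gamma\alpha_{-\theta}-\Gamma\|_{\rm HS}^2 .
$$
The second expression shows that $u(\theta+\theta')\le u(\theta)+u(\theta')$. Applying (4) twice in the basis $\{X_x\}$ gives a third expression,
$$u(\theta)^2=\operatorname*{avg}_{y\in V_{A^c}}\|(I-\Gamma')\alpha_{-\theta}X_y\|_2^2 .$$

We draw two consequences from it. First, any $Y\in\mathcal A$ commutes with $\mathcal A'$, so

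$$
\|(I-\Gamma)\alpha_\theta Y\|_2^2=\tfrac12\operatorname*{avg}_{y\in V_{A^c}}\big\|[Y,(I-\Gamma')\alpha_{-\theta}X_y]\big\|_2^2\le2\|Y\|_\infty^2u(\theta)^2 . \tag{D.2}
$$

Second, a string whose support meets $A$ anticommutes with at least two members of $\mathcal Z$. So every operator $Y$ satisfies $\|(I-\Gamma')Y\|_2^2\le\frac18\sum_{z\in\mathcal Z}\|[X_z,Y]\|_2^2$. Take $Y=\alpha_{-\theta}X_y$, average over $y\in V_{A^c}$, and use (4) to obtain

$$
u(\theta)^2\le\tfrac14\sum_{z\in\mathcal Z}\|(I-\Gamma)\alpha_\theta X_z\|_2^2 . \tag{D.3}
$$

Let $M=\lceil400k^{3/2}\rceil$, $\theta_0=\pi/M$, and $u_*=\max_{0\le\theta\le\theta_0}u(\theta)$. We have
$$\alpha_\theta X_z=X_z+(\alpha_\theta-I)(X_z-\widetilde X_z)+i\int_0^\theta\alpha_s(\mathcal DX_z)\,ds .$$
Split $\mathcal DX_z$ into $\Gamma\mathcal DX_z$, which has operator norm at most $24k$, and a remainder of 2-norm $\ell_z$. For $0\le\theta\le\theta_0$, (C.1) and (D.2) give
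$$\|(I-\Gamma)\alpha_\theta X_z\|_2\le2\sqrt{\eta_z}+\theta_0\ell_z+24\sqrt2\,k\,\theta_0u_* .$$
By (D.3) and the triangle inequality,
$$
u_*\le\Big(\sum_z\eta_z\Big)^{1/2}+\frac{\theta_0}2\Big(\sum_z\ell_z^2\Big)^{1/2}+36\sqrt2\,k^{3/2}\theta_0\,u_* .
$$
The last coefficient is less than $\frac12$, so that term can be absorbed on the left. Subadditivity gives $u(\pi)\le Mu_*$. With (D.1), we conclude that

$$
u(\pi)^2\le C\operatorname{cut}_{w,\kappa}(A). \tag{D.4}
$$

Now average over the axes. The linear maps on single-qubit operators decompose under rotations into spins $0$, $1$ and $2$. On these, the average of a rotation by $\pi$ about a uniform axis acts as $1$, $-\frac13$ and $\frac15$, respectively. By Schur's lemma, the maps with spin zero on every qubit form the range of $\mathcal Q$.

So the self-adjoint map $F\mapsto\mathbf E_\nu\,\alpha_\pi F\alpha_{-\pi}$ fixes the range of $\mathcal Q$, and its other eigenvalues are at most $\frac15$. Hence $\mathbf E_\nu u(\pi)^2\ge\frac45\gamma$. Together with (D.4), this gives $\gamma\le C\,\mathbf E_\nu\operatorname{cut}_{w,\kappa}(A)$.

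### D.2 A nearly invariant algebra belongs to a set of qubits

We may assume $\gamma\le\frac1{300}$, since $e_W(A)\le1$. Let $N=4^{|A|}$ and
$$t(y)=\|\Gamma P_y\|_2^2=\sum_{x\in V_A}p_W(x,y).$$
Then $0\le t\le1$ and $\sum_yt(y)=N$. The diagonal of $\mathcal Q\Gamma$ is $\Omega t$, so

$$
\gamma N=N-\|\Omega t\|^2=\sum_yt(y)(1-t(y))+\|t-\Omega t\|^2 . \tag{D.5}
$$

Let $d(y)=\sqrt{1-t(y)}=\operatorname{dist}(P_y,\mathcal A)$. Approximating $P_yP_{y'}$ by $(\Gamma P_y)(\Gamma P_{y'})$ shows that $d(y+y')\le d(y)+d(y')$. We extract a subgroup by a gap argument familiar from additive combinatorics [26].

Let $V_0=\{y:d(y)\le\frac1{10}\}$. By (D.5), $\sum_{y\notin V_0}t(y)\le100\gamma N$, so $|V_0|\ge\frac23N$. Suppose that some $y$ has $\frac15<d(y)\le\frac25$. Then $\frac1{10}<d\le\frac12$ on all of $y+V_0$. This set contributes at least $\frac23N\cdot\frac3{400}>\gamma N$ to (D.5), which is impossible. Therefore $V=\{y:d(y)\le\frac15\}$ is closed under addition.

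We have $t\ge\frac{24}{25}$ on $V$ and $1-t\ge\frac1{25}$ outside $V$. So (D.5) gives

$$
\sum_y|t(y)-\mathbf 1_V(y)|\le25\gamma N . \tag{D.6}
$$

Since $|V|$ is a power of two, it follows that $|V|=N$. From (D.5) and (D.6) we also get $\|\mathbf 1_V-\Omega t\|\le6\sqrt{\gamma N}$.

Let $g$ permute the three nonzero letters on one qubit. This map is linear and leaves $\Omega t$ unchanged. Hence the symmetric difference of $V$ and $gV$ has size at most $144\gamma N<N$. Distinct subgroups of order $N$ have a symmetric difference of size at least $N$, so $gV=V$.

If $y\in V$ and $y_i\neq0$, then for a suitable such $g$ the element $y+gy\in V$ has support $\{i\}$. By invariance, $V\supseteq V_{\{i\}}$. It follows that $V=V_B$ for some set $B$, and $|B|=|A|$ because $|V|=N$. By (D.6),
$$e_W(A,B)=\frac1N\sum_{y\notin V_B}t(y)\le25\gamma . \qquad∎$$

## E Proof of Lemma 5

Let $\lambda$ be the minimum of $\mathcal E_{w,\kappa}(f)/\|f\|^2$ over nonzero radial functions supported on $1\le|x|\le k$. Replacing $f$ by $|f|$ does not increase the energy, so there is a minimizer $f\ge0$. Write $\mathcal E(\cdot,\cdot)$ for the associated bilinear form, and put $\mu(A)=\sum_{x\in V_A}f(x)$.

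Choose $A$ to maximize $(2/3)^{|A|}\mu(A)$. Then $\mu(A)>0$, so $A\ne\emptyset$. Comparing $A$ with $A\setminus\{i\}$ for $i\in A$, and with $A\cup B$ for $B\subseteq A^c$, gives

$$
\sum_{x\in V_A,\ x_i\ne0}f(x)\ge\tfrac13\mu(A),\qquad\mu(A\cup B)\le(3/2)^{|B|}\mu(A). \tag{E.1}
$$

Summing the first inequality over $i\in A$ gives $|A|\le3k$, because $f$ is supported on weights at most $k$.

Write $\mathbf 1_{V_A}=g_1+g_2$ with $g_1=\Pi_k\mathbf 1_{V_A}$. Minimality of $f$ gives $\mathcal E(f,g_1)=\lambda\mu(A)$. The functions $f$ and $g_2$ are nonnegative with disjoint supports, so $\mathcal E(f,g_2)\le0$. Therefore

$$
\lambda\mu(A)\ge\mathcal E(f,\mathbf 1_{V_A})=\sum_rw(r)\!\!\sum_{x\in V_A,\,[x,r]=1}\!\!\big(f(x)-f(x+r)\big)+\sum_{i\in A}\kappa_i\!\!\sum_{x\in V_A,\,x_i\ne0}\!\!f(x). \tag{E.2}
$$

By (E.1), the last term is at least $\frac13\mu(A)\sum_{i\in A}\kappa_i$. In the first term, the inner sum vanishes by symmetry if $r\in V_A$, and it is empty if $r\in V_{A^c}$.

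Now let $r$ cross $A$. Write $r=r'+r''$, where $0\ne r'\in V_A$ and $r''$ has nonempty support $B\subseteq A^c$. Pick $i\in\operatorname{supp}r'$. By (3) and (E.1),
$$\sum_{x\in V_A,\,[x,r]=1}f(x)\ge\tfrac49\sum_{x\in V_A,\,x_i\neq0}f(x)\ge\tfrac4{27}\mu(A).$$

For the negative part, substitute $x\mapsto x+r'$, which preserves the range of summation. Then use (3), the fact that $f$ is radial, and (E.1):
$$
\sum_{x\in V_A,\,[x,r]=1}f(x+r)\le\tfrac23\sum_{x\in V_A}f(x+r'')\le\tfrac23\,3^{-|B|}\big(\mu(A\cup B)-\mu(A)\big)\le\tfrac23\big(2^{-|B|}-3^{-|B|}\big)\mu(A).
$$
Since $2^{-j}-3^{-j}\le\frac16$ for all integers $j\ge1$, this is at most $\frac3{27}\mu(A)$.

Each crossing $r$ thus contributes at least $\frac1{27}w(r)\mu(A)$ to (E.2). Dividing by $\mu(A)$ gives $\lambda\ge\frac1{27}\operatorname{cut}_{w,\kappa}(A)$ with $1\le|A|\le3k$. ∎
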